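# One Spare Server: Non-Asymptotic Error Bounds for the Power-of-Two-Choices Mean-Field Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the supermarket model with $N$ unit-rate exponential servers, Poisson arrivals of rate $\lambda N$, unlimited buffers and sampling with replacement. Under power-of-two-choices (Po2), whenever $\lambda N<N-1$, the stationary mean queue length lies between the mean-field predictions for $N$ servers and for $N-1$ servers at the same total arrival rate. With $d$ choices and $\lambda N<N-d+1$, the same holds with $d-1$ spare servers, and this number is optimal up to an absolute constant factor. For Po2, the mean-square error of the mean-field equilibrium is at most $2/(N(1-\lambda))$ for every $N$ and every $\lambda<1$. For time-varying arrival rates, including overload, we enclose the mean queue length at all times between the mean-field trajectory and one with explicitly perturbed rates and routing function. The proofs apply a different exponential change of measure at each queue level and need no state space concentration.

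## 1. Introduction

A mean-field model replaces a large stochastic system by a differential equation. For Po2 at load $\lambda$, it predicts the mean queue length
$$m(\lambda)=\lambda+\lambda^3+\lambda^7+\lambda^{15}+\cdots$$
(Mitzenmacher, 1996; Vvedenskaya et al., 1996). To use this formula for a real system, one needs to know how wrong it can be at the given size and load.

Hairi, Liu and Ying (2020) asked for such a *calculable* error bound in heavy traffic. For $\lambda=1-\gamma N^{-\alpha}$ with $0<\alpha<1/18$ and buffers of size $O(\log N)$, they computed the dominant term of the mean-square error from the linearized mean-field model. Their remainder is not explicit, so the theorem gives no guarantee for a specified system. The simulated error exceeds the dominant term in seven of their eight experiments, once by a factor of $2.7$.

We ask instead how much the *input* of the mean-field model must be changed to make its output a rigorous bound. Numerical analysts call this a backward error. For Po2, it suffices to remove one server:
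$$m\Big(\frac{\Lambda}{N}\Big)\ \le\ \mathbb E[Q]\ \le\ m\Big(\frac{\Lambda}{N-1}\Big)\qquad\text{whenever }\Lambda=\lambda N<N-1 .\tag{1}$$
Here $Q$ is the stationary length of one queue. The correction is one server at every such load. The gap in (1) widens in heavy traffic only because $m$ becomes steep.

Our results are as follows. They assume Poisson arrivals, exponential service, unlimited buffers and sampling with replacement.

- **Spare servers.** With at most $d$ choices per job, the mean queue length is at most the mean-field value at load $\lambda e^{(d-1)/N}$, provided this load is below one. Larger explicit shifts of the load bound the distribution of the total number of jobs and the queue-length tail (Theorem 1). A shift of order $d/N$ is necessary (Proposition 1).
- **An error bound for all sizes and loads.** For Po2, every $N\ge1$ and every $\lambda<1$, the mean-square error is at most $2/(N(1-\lambda))$. The constant cannot be reduced below $1$ (Theorem 2).
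- **Time-varying load.** For any piecewise continuous arrival rate, two mean-field trajectories enclose the mean queue length at all times (Theorem 3). Their parameters differ by $O(N^{-2/3})$ for Po2, and by $O(1/N)$ if a fixed positive fraction of jobs is routed at random.

## 2. Related Work

We first discuss results on the model. At fixed load, errors of order $1/N$ were established by Luczak and McDiarmid (2007), Ying (2016) and Gast (2017), and the leading coefficient was computed by Gast and Van Houdt (2017). From numerical evidence, Gast (2017) proposed that the Po2 correction to the mean is about $1/(2N(1-\lambda))$ near full load.

In heavy traffic, Ying (2017) obtained order-wise bounds for $\alpha<1/5$, and Hairi et al. (2020) obtained the dominant term for $\alpha<1/18$. Eschenfeldt and Gamarnik (2016) studied the short queues. Brightwell and Luczak (2012) and Varma et al. (2022) proved concentration when $d$ grows at least polylogarithmically in $N$. Kalimulina (2026) showed that at $\lambda=1-1/N$ the limiting profile is random, and identified its law. We know of no earlier upper bound on the finite system by its own mean-field formula at an explicit $O(1/N)$ shift of the load.

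On the side of methods, several ingredients are classical. The stationary lower bound by Jensen's inequality is well known. Lemma 1 is the usual majorization coupling (Turner, 1998), and Lemma 2 applies the correlation inequality of Harris (1977). Exponential test functions go back to Kingman (1964). They underlie effective bandwidths (Kelly, 1996), the transform method (Hurtado-Lange and Maguluri, 2020) and the analysis of balanced allocations by Peres et al. (2015). Identity (15) is the standard unused-service identity of the drift method (Eryilmaz and Srikant, 2012), and Section 6.5 uses a Cole–Hopf transform. The new step is to tilt each level by the number of jobs at or above it, and to show that these tilts close the nonlinear mean-field recursion (Lemma 4).

## 3. System Model

There are $N$ servers with unlimited buffers and independent exponential service times of mean one. Jobs arrive as a Poisson process of rate $\lambda N$, where $0<\lambda<1$.

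Fix $d\ge2$ and a probability vector $(\pi_1,\dots,\pi_d)$. With probability $\pi_n$, a job samples $n$ servers uniformly with replacement and joins a shortest sampled queue, breaking ties at random. The policy is described by its *routing function*
$$\phi(s)=\sum_{n=1}^d\pi_ns^n .$$
Power-of-$d$-choices is $\phi(s)=s^d$, and Po2 is $\phi(s)=s^2$. On $[0,1]$, the function $\phi$ is increasing and convex, and $\phi(s)\le s$.

Let $S_j(t)$ be the fraction of queues with at least $j$ jobs, so that $S_0=1$, and put
$$T_j(t)=\sum_{k\ge j}S_k(t),\qquad j\ge1 .$$
Thus $NT_j$ counts the jobs in position $j$ or later, and $K=NT_1$ is the total number of jobs. The process $S(t)$ is a Markov chain, with generator denoted by $G$, in which
$$T_j\to T_j+\tfrac1N\ \text{ at rate }\lambda N\phi(S_{j-1}),\qquad T_j\to T_j-\tfrac1N\ \text{ at rate }NS_j .\tag{2}$$
Variables without a time argument are stationary. The length $Q$ of a given queue satisfies $\mathbb P(Q\ge j)=\mathbb E[S_j]$ and $\mathbb E[Q]=\mathbb E[T_1]$.

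The mean-field model is $\dot s_j=\lambda(\phi(s_{j-1})-\phi(s_j))-(s_j-s_{j+1})$. Its equilibrium and mean queue length are
$$s_0^*(\lambda)=1,\qquad s^*_{j+1}(\lambda)=\lambda\phi(s^*_j(\lambda)),\qquad m(\lambda)=\sum_{j\ge1}s_j^*(\lambda).$$
We write $s^*=s^*(\lambda)$ and use $\|\cdot\|$ for the $\ell_2$ norm. For $\theta>0$, the *shifted load* is
$$\lambda_\theta=\lambda e^{\theta/N}.$$
If $\theta<N$, then $\lambda_\theta\le\lambda N/(N-\theta)$, which is the load after $\theta$ servers are removed.

## 4. Main Results and Methodology

**Theorem 1 (Spare Servers).** *Let $N\ge1$ and $0<\lambda<1$. Then $\mathbb P(Q\ge j)\ge s_j^*(\lambda)$ for all $j$. For every $\theta>0$ with $\lambda_\theta<1$, the following hold.*

*(a) If $\theta\ge d-1$, then*
$$m(\lambda)\le\mathbb E[Q]\le m(\lambda_\theta).$$

*(b) If $\theta\ge2(d-1)$, then $\theta^{-1}\log\mathbb E[e^{\theta T_1}]\le m(\lambda_\theta)$. Consequently,*
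$$\mathbb P\big(K\ge Nm(\lambda_\theta)+x\big)\le(\lambda/\lambda_\theta)^x\qquad\text{for all }x\ge0 .$$

*(c) If $j\ge2$ and $\theta\,s^*_{j-1}(\lambda_\theta)\ge d-1$, then*
$$s_j^*(\lambda)\le\mathbb P(Q\ge j)\le s_j^*(\lambda_\theta).$$

Since $m$ is increasing, part (a) with $d=2$ and $\theta=1$ gives (1). Part (b) says that the number of jobs beyond the shifted mean-field prediction obeys the geometric tail bound of a single M/M/1 queue at load $\lambda/\lambda_\theta$.

**Corollary 1.** *For $\phi(s)=s^d$,*
$$0\le\mathbb E[Q]-m(\lambda)\le\frac{d\lambda}{N(1-\lambda)-(d-1)},\qquad \mathbb E\|S-s^*\|^2\le\frac{4d\lambda}{N(1-\lambda)-2(d-1)},$$
*each whenever its denominator is positive.*

Both errors therefore vanish along any sequence of systems with $d=o(N(1-\lambda))$, whether $d$ is fixed or grows. The next result shows that the number of spare servers has the right order in $d$.

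**Proposition 1 (Spare Servers Are Necessary).** *Let $\phi(s)=s^d$ and $\lambda=d^{-1/d}$. If a constant $c\ge 0$ satisfies $\mathbb E[Q]\le m(\lambda e^{c/N})$ for infinitely many $N$, then $c\ge(d-1)/32$.*

For Po2 we can also cover systems with less than one server of spare capacity.

**Theorem 2 (Po2 at Every Size and Load).** *Let $\phi(s)=s^2$. For all $N\ge1$ and $0<\lambda<1$,*
$$\mathbb E[Q]\le\log_2\Big(1+\frac{\lambda}{1-\lambda^2}\Big)+\frac{\lambda}{N(1-\lambda)},\tag{3}$$
*and*
$$0\le\mathbb E[Q]-m(\lambda)\le\frac{2\lambda}{N(1-\lambda)},\qquad \mathbb E\|S-s^*\|^2\le\frac{2}{N(1-\lambda)} .\tag{4}$$
*In neither bound of (4) can $2$ be replaced by a constant smaller than $1$.*

At $\lambda=1-\gamma N^{-\alpha}$, the mean-square error is thus at most $2/(\gamma N^{1-\alpha})$, with no restriction on $\alpha$.

For the last result, let the arrival rate be $N\lambda(t)$, where $\lambda(t)\ge0$ is piecewise continuous and locally bounded, and may exceed one. The initial state is deterministic, with finitely many jobs. Given constants $a,\mu>0$ and a nondecreasing Lipschitz function $\psi$ on $[0,1]$, let $\tau^{a,\mu,\psi}$ solve
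$$\dot\tau_1=a\lambda(t)-\mu(\tau_1-\tau_2),\qquad \dot\tau_j=a\lambda(t)\psi(\tau_{j-1}-\tau_j)-\mu(\tau_j-\tau_{j+1})\quad(j\ge2),\tag{5}$$
with $\tau_j(0)=T_j(0)$. This is the mean-field model with arrival rate $a\lambda(t)$, service rate $\mu$ and routing function $\psi$, written for $\tau_j=\sum_{k\ge j}s_k$. We extend $\psi$ by its endpoint values outside $[0,1]$. Then (5) is Lipschitz on $\ell_\infty$ and has a unique solution.

Let $\phi_\theta$ be the smallest function on $[0,1]$ that is at least $\phi$ and is concave as a function of $e^{\theta s}$. Put
$$a_\theta=\frac{e^{\theta/N}-1}{\theta/N},\qquad \mu_\theta=\frac{1-e^{-\theta/N}}{\theta/N}.$$

**Theorem 3 (Time-Varying Load).** *For all $N\ge1$, $\theta>0$, $j\ge1$ and $t\ge0$,*
$$\tau_j^{1,1,\phi}(t)\le\mathbb E[T_j(t)]\le\frac1\theta\log\mathbb E\big[e^{\theta T_j(t)}\big]\le\tau_j^{a_\theta,\mu_\theta,\phi_\theta}(t).$$
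*Moreover, $\phi_\theta(s)=\phi(s)$ for $d/\theta\le s\le1$. If $\pi_1>0$ and $\theta\ge\phi''(1)/\pi_1$, then $\phi_\theta=\phi$ on all of $[0,1]$.*

For Po2, the choice $\theta=N^{1/3}$ changes the rates by $O(N^{-2/3})$ and the routing function by at most $4N^{-2/3}$. If $\pi_1>0$, a constant $\theta$ changes only the rates, by $O(1/N)$.

**Remark 1 (Other Policies).** By Lemma 1, the upper bounds on $\mathbb E[Q]$, $K$ and $T_j(t)$ also hold, with the same $m$ and $\tau$, for any policy that joins a queue of length at least $j$ with probability at most $\phi(S_j)$ for every $j$. This includes finite buffers of any size and sampling without replacement. We do not claim the lower bounds, the mean-square bounds or Theorem 1(c) for these variants.

The method starts from the exact Po2 identity
$$\mathbb E[S_{j+1}]=\lambda\big(\mathbb E[S_j]^2+\operatorname{Var}(S_j)\big),$$
in which the variance prevents the recursion from closing. We handle it in two steps.

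1. We write the balance equation of level $j$ under the law tilted by $e^{\theta T_j}$. The only change in the equation is that $\lambda$ becomes $\lambda_\theta$.
2. Consecutive tilts differ by the factor $e^{\theta S_j}$, which raises the mean of $S_j$ by about $\theta\operatorname{Var}(S_j)$. We show that for $\theta\ge d-1$ this increase outweighs the effect of the variance on all higher levels, whatever the distribution of $S_j$.

## 5. Numerical Evaluations

Table 1 evaluates the bounds for Po2. Each upper bound is the smaller of $m(\lambda e^{1/N})$, where defined, and (3).

| $\lambda$ | Lower bound | Upper, $N=10$ | $N=100$ | $N=1{,}000$ | $N=10{,}000$ |
|---|---|---|---|---|---|
| 0.9 | 2.352 | 3.421 | 2.467 | 2.364 | 2.354 |
| 0.99 | 5.377 | 15.566 | 6.656 | 5.523 | 5.392 |

*Table 1: Guaranteed bounds on $\mathbb E[Q]$, rounded outward.*

In the simulations reported by Hairi et al. (2020), the quantity $N(1-\lambda)\mathbb E\|S-s^*\|^2$ ranges from about $0.25$ to $0.70$. Theorem 2 shows that, with unlimited buffers, it never exceeds $2$.

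## 6. Proofs

Section 6.1 collects three standard facts. Section 6.2 proves the one-variable inequality from which Theorem 1 follows in Section 6.3. Section 6.4 derives the explicit error bounds, and Section 6.5 treats time-varying load. Lemmas 1 and 2 and Proposition 1 are proved in the appendices.

### 6.1 Preliminaries

**Lemma 1 (Domination).** *Suppose that, given the past, a policy sends each arrival to a queue of length at least $j$ with probability at most $\phi(S_j)$, for every $j\ge0$. It may reject jobs. Then it can be coupled with the policy $\phi$, started from the same state, so that none of its $T_j(t)$ ever exceeds the corresponding value under $\phi$.*

*Furthermore, the chain under $\phi$ is positive recurrent, and $\mathbb E[e^{\theta T_1}]<\infty$ when $\lambda_\theta<1$. From the empty state, $\mathbb E[T_1(t)]\le\lambda/(1-\lambda)$ for all $t$.*

**Lemma 2 (Positive Correlations).** *If $f$ and $g$ are nonnegative and coordinatewise nondecreasing, then $\mathbb E[f(S)g(S)]\ge\mathbb E[f(S)]\,\mathbb E[g(S)]$.*

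**Lemma 3 (Level Crossing).** *For every $j\ge1$ and every function $g\ge0$,*
$$\mathbb E[S_j\,g(T_j)]=\lambda\,\mathbb E\big[\phi(S_{j-1})\,g(T_j+1/N)\big].\tag{6}$$

*Proof.* The transition rates are bounded, so the stationary flows into and out of $\{NT_j\le n\}$ are equal. By (2),
$$\mathbb E[S_j;\,NT_j=n+1]=\lambda\,\mathbb E[\phi(S_{j-1});\,NT_j=n].$$
Multiply by $g((n+1)/N)$ and sum over $n\ge0$, noting that $S_j=0$ when $T_j=0$. ∎

Taking $g=1$ gives
$$\mathbb E[S_1]=\lambda,\qquad \mathbb E[S_{j+1}]=\lambda\,\mathbb E[\phi(S_j)]\ge\lambda\phi(\mathbb E[S_j]).\tag{7}$$
By induction, $\mathbb E[S_j]\ge s_j^*$. This proves all the lower bounds in Theorem 1.

### 6.2 A One-Variable Inequality

Fix $0<\ell<1$ and let $F=\ell\phi$. For $y\in[0,1]$ define
$$V(y)=y+F(y)+F(F(y))+\cdots .$$
The series converges because $F(y)\le\ell y$. Every iterate of $F$ is nondecreasing and convex, so $V$ is too. By construction,
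$$V(y)=y+V(\ell\phi(y)),\qquad V(\ell)=m(\ell).\tag{8}$$

**Lemma 4.** *Let $Z$ be a random variable in $[0,1]$, let $\theta>0$, and put*
$$q=\mathbb E[\phi(Z)],\qquad x=\mathbb E[Z],\qquad \sigma=\frac1\theta\log\mathbb E[e^{\theta Z}],\qquad y=\frac{\mathbb E[Ze^{\theta Z}]}{\mathbb E[e^{\theta Z}]}.$$

*(i) If $\theta\ge d-1$, then $x+V(\ell q)\le V(y)$.*

*(ii) If $\theta\ge2(d-1)$, then $\sigma+V(\ell q)\le V(y)$.*

*(iii) If $y\le r\le1$ and $\theta r\ge d-1$, then $q\le\phi(r)$.*

*Proof.* Since $\phi(s)\le s$ and the logarithmic moment generating function is convex, we have $q\le x\le\sigma\le y$. Let $c=x$ in case (i) and $c=\sigma$ in case (ii). By (8), we must show that
$$V(\ell q)-V(\ell\phi(y))\le y-c .$$
This is clear if $q\le\phi(y)$. So assume $\phi(y)<q\le y$, and put $b=1-\phi(y)/y>0$.

**Step 1: Removing $V$.** By convexity, and because $V(\ell y)\le V(y)=y+V(\ell\phi(y))$,
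$$V(\ell q)-V(\ell\phi(y))\le\frac{q-\phi(y)}{y-\phi(y)}\big(V(\ell y)-V(\ell\phi(y))\big)\le\frac{q-\phi(y)}{b}.$$
It therefore suffices to prove
$$q-\phi(y)\le b\,(y-c).\tag{9}$$

**Step 2: A polynomial estimate.** Define the polynomials
$$B(z)=\frac{\phi(z)-\phi(y)}{z-y},\qquad h(z)=B(z)+b .$$
Then $B\ge0$ on $[0,1]$. We claim that
$$h'(z)\le(d-1)h(z),\qquad0\le z\le1.\tag{10}$$
Since $h$ is the $\pi$-average of the corresponding functions for $s^n$, it is enough to consider $\phi(s)=s^n$ with $n\le d$. In that case
$$h(z)=1+zA(z),\qquad A(z)=\sum_{i=1}^{n-1}z^{i-1}y^{n-1-i}.$$
Termwise differentiation gives $h'\le(n-1)A$. Since $y\le1$, we have $(1-z)A\le1$, that is, $A\le h$. This proves (10).

**Step 3: Case (i).** By (10), $h(z)e^{-\theta z}$ is nonincreasing. Hence, for $z$ on either side of $y$,
$$\phi(z)-\phi(y)+b(z-y)=(z-y)h(z)\le h(y)\,(z-y)e^{\theta(z-y)} .$$
At $z=Z$, the right side has mean zero by the definition of $y$. This gives (9) with $c=x$.

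**Step 4: Case (ii).** Write $w=z-y$. For $w\ne0$ put
$$H(z)=B(z)+b\,\frac{e^{\theta w}-1}{\theta w}.$$
We use the inequalities $e^{u/2}\le(e^u-1)/u\le(1+e^u)/2$, valid for all real $u\ne0$.

If $w<0$, then $B\ge0$, (10) and $\theta/2\ge d-1$ give
$$H(z)\ge e^{\theta w/2}h(z)\ge e^{\theta w}h(y).$$
For $w>0$, note that (10) implies $(B+b/2)'\le\theta(B+b/2)$. Therefore
$$H(z)\le B(z)+\tfrac b2+\tfrac b2e^{\theta w}\le e^{\theta w}\big(B(y)+b\big)=e^{\theta w}h(y).$$
Multiplying by $w$ in each case, we obtain for all $z\in[0,1]$
$$\phi(z)-\phi(y)+\frac b\theta\big(e^{\theta w}-1\big)\le h(y)\,we^{\theta w}.$$
Taking expectations at $z=Z$ gives
$$q-\phi(y)\le\frac b\theta\big(1-e^{\theta(\sigma-y)}\big)\le b(y-\sigma).$$
This is (9) with $c=\sigma$.

**Step 5: Case (iii).** Let $B_r(z)=(\phi(z)-\phi(r))/(z-r)$. For $\phi(s)=s^n$ we have $B_r(z)=\sum_{i=0}^{n-1}z^ir^{n-1-i}$, so $rB_r'\le(n-1)B_r$. Thus $B_r'\le\theta B_r$ for general $\phi$. As in Step 3,
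$$\phi(z)-\phi(r)\le B_r(r)\,(z-r)e^{\theta(z-r)} .$$
At $z=Z$, the right side has nonpositive mean because $y\le r$. ∎

### 6.3 Proof of Theorem 1

Take $\ell=\lambda_\theta$ in Section 6.2. By Lemma 1, we can define the tilted expectations
$$\mathbb E_j[X]=\frac{\mathbb E[Xe^{\theta T_j}]}{\mathbb E[e^{\theta T_j}]},\qquad\text{and we set }\ y_j=\mathbb E_j[S_j].$$
Lemma 3 with $g(t)=e^{\theta t}$ gives
$$y_1=\ell,\qquad y_{j+1}=\ell\,\mathbb E_{j+1}[\phi(S_j)].\tag{11}$$
Since $T_j=S_j+T_{j+1}$, we also have
$$y_j=\frac{\mathbb E_{j+1}[S_je^{\theta S_j}]}{\mathbb E_{j+1}[e^{\theta S_j}]}.\tag{12}$$
We apply Lemma 4 with $Z$ distributed as $S_j$ under $\mathbb E_{j+1}$. By (11) and (12), this choice gives $y=y_j$ and $\ell q=y_{j+1}$.

(a) Lemma 2 and Lemma 4(i) give
$$\mathbb E[S_j]\le\mathbb E_{j+1}[S_j]\le V(y_j)-V(y_{j+1}).$$
Summing over $j$ and using $V\ge0$, we get $\mathbb E[Q]\le V(y_1)=m(\ell)$.

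(b) Let $U_j=\theta^{-1}\log\mathbb E[e^{\theta T_j}]$. For our choice of $Z$ we have $\sigma=U_j-U_{j+1}$, so Lemma 4(ii) gives
$$U_j-U_{j+1}\le V(y_j)-V(y_{j+1}).$$
By dominated convergence, $U_j\to0$. Summing gives $U_1\le m(\ell)$. Markov's inequality then bounds the stated probability by $e^{-\theta x/N}=(\lambda/\lambda_\theta)^x$.

(c) The sequence $s_i^*(\ell)$ is decreasing, so $\theta s_i^*(\ell)\ge d-1$ for all $i\le j-1$. We have $y_1=s_1^*(\ell)$. If $i\le j-1$ and $y_i\le s_i^*(\ell)$, then Lemma 4(iii) with $r=s_i^*(\ell)$ gives $y_{i+1}\le s_{i+1}^*(\ell)$. Hence $y_j\le s_j^*(\ell)$. Finally, $\mathbb E[S_j]\le y_j$ by Lemma 2. ∎

### 6.4 Proofs of Corollary 1 and Theorem 2

We first bound the effect of a load shift on the mean-field formula.

**Lemma 5.** *Let $\phi(s)=s^d$ and $0<\theta<N(1-\lambda)$. Then $\lambda_\theta<1$ and*
$$m(\lambda_\theta)-m(\lambda)\le C\lambda\log\frac{N(1-\lambda)}{N(1-\lambda)-\theta}\le\frac{C\lambda\theta}{N(1-\lambda)-\theta},$$
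*with $C=d/(d-1)$. For $d=2$ one may take $C=3/2$.*

*Proof.* We first show that $m'(\rho)\le C/(1-\rho)$ for $0<\rho<1$. We have $m(\rho)=\sum_{k\ge1}\rho^{n_k}$ with $n_k=(d^k-1)/(d-1)$. Since $n_k\le\frac d{d-1}(n_k-n_{k-1})$,
$$m'(\rho)\le\frac d{d-1}\sum_{k\ge1}(n_k-n_{k-1})\rho^{n_k-1}\le\frac d{d-1}\sum_{n\ge0}\rho^n .$$

For $d=2$, consider the intervals with center $2^k-2$ and length $\frac23(2^k-1)$, for $k\ge2$. They are disjoint and lie in $[1,\infty)$. By convexity of $t\mapsto\rho^t$,
$$m'(\rho)=1+\sum_{k\ge2}(2^k-1)\rho^{2^k-2}\le1+\frac32\int_1^\infty\rho^t\,dt\le1+\frac{3\rho}{2(1-\rho)}\le\frac{3}{2(1-\rho)} .$$

For $0\le r\le\theta/N$ we have $e^{-r}-\lambda\ge1-\lambda-r>0$. Hence $\lambda_\theta<1$, and
$$m(\lambda_\theta)-m(\lambda)\le C\int_0^{\theta/N}\frac{\lambda\,dr}{e^{-r}-\lambda}\le C\int_0^{\theta/N}\frac{\lambda\,dr}{1-\lambda-r}.$$
Both claimed bounds follow. ∎

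**Proof of Corollary 1.** The first bound is Theorem 1(a) with $\theta=d-1$, combined with Lemma 5.

For the second, take $\theta=2(d-1)\ge2$. For a random variable $Z\in[0,1]$, the law tilted by $e^{tZ}$, $t\ge0$, has density at least $e^{-t}$ relative to the original law. So the second derivative of $\log\mathbb E[e^{tZ}]$, which is the tilted variance, is at least $e^{-t}\operatorname{Var}(Z)$. Integrating twice gives
$$\tfrac1\theta\log\mathbb E[e^{\theta Z}]\ge\tfrac12\log\mathbb E[e^{2Z}]\ge\mathbb E[Z]+\tfrac12\operatorname{Var}(Z).$$
By Lemma 2, $\mathbb E[e^{\theta T_1}]\ge\prod_j\mathbb E[e^{\theta S_j}]$. Theorem 1(b) therefore yields
$$\sum_j\Big(\mathbb E[S_j]-s_j^*+\tfrac12\operatorname{Var}(S_j)\Big)\le m(\lambda_\theta)-m(\lambda).$$
Since $0\le\mathbb E[S_j]-s_j^*\le1$, the left side is at least $\frac12\mathbb E\|S-s^*\|^2$. Lemma 5 completes the proof. ∎

Theorem 1 is not available when the shifted load exceeds one. For Po2, the next lemma covers that range by showing that the system holds few jobs when some server is idle.

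**Lemma 6.** *For $\phi(s)=s^2$, all $N\ge1$ and all $0<\lambda<1$,*
$$\mathbb E\big[(1-S_1)2^{T_1}\big]\le1-\frac{\lambda^2}{1+\lambda}.$$

*Proof.* Put $\ell=\lambda2^{1/N}$, which may exceed one. Let $\eta=1-\ell$, $c=1+\min(\ell,1)$ and $\kappa=N(1-2^{-1/N})$. For a state $s$ with tail sums $T_j$, define
$$\Phi(s)=\sum_{j\ge1}(2^{T_j}-1)-c\,2^{T_1}.$$
We have $T_j\ge T_1-j+1$ and $c\le2$. Keeping only the first $\lceil T_1\rceil$ terms of the sum gives
$$\Phi\ge-T_1-3.\tag{13}$$

By (2), $G2^{T_j}=\kappa2^{T_j}(\ell s_{j-1}^2-s_j)$. Therefore
$$\kappa^{-1}G\Phi=(\ell+c\eta)2^{T_1}-c(1-s_1)2^{T_1}+\sum_{j\ge1}2^{T_{j+1}}\big(\ell s_j^2-s_j2^{s_j}\big).$$
In the first term, substitute the telescoping identity $2^{T_1}=1+\sum_j2^{T_{j+1}}(2^{s_j}-1)$. This gives
$$\kappa^{-1}G\Phi=\ell+c\eta-c(1-s_1)2^{T_1}+\sum_{j\ge1}2^{T_{j+1}}D(s_j),\tag{14}$$
where, writing $p=2^z-1$,
$$D(z)=-(1-z)(z-p)+\eta\big((c-1)p-z^2\big).$$

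We claim that $D\le0$ on $[0,1]$. We have $D(0)=0$, so let $z>0$. The error formula for linear interpolation of $2^z$ gives
$$z-p=\gamma z(1-z)\qquad\text{for some }\gamma\in\big[\tfrac12\log^22,\ \log^22\big]\subset\big(\tfrac15,1\big).$$
Consequently $p-z^2=(1-\gamma)z(1-z)\ge0$ and $p\ge(1-\gamma)z$.

If $\eta\le0$, then $c=2$ and both terms of $D$ are nonpositive. If $\eta>0$, then $c-1=1-\eta$, and the second term of $D$ equals
$$\eta(p-z^2)-\eta^2p\le\frac{(p-z^2)^2}{4p}\le\frac{1-\gamma}4z(1-z)^2\le\gamma z(1-z)^2=(1-z)(z-p).$$
This proves the claim.

Now start the chain from the empty state. Dynkin's formula applies to $\Phi$, because the rates are bounded, $|\Phi|\le(K+2)2^K$, and $K(t)$ is bounded by a Poisson variable. From (13), (14) and Lemma 1,
$$c\int_0^t\mathbb E\big[(1-S_1(u))2^{T_1(u)}\big]\,du\le(\ell+c\eta)t+\kappa^{-1}\Big(\frac\lambda{1-\lambda}+3\Big).$$
The time-averaged laws converge pointwise to the stationary law. Dividing by $ct$ and using Fatou's lemma gives $\mathbb E[(1-S_1)2^{T_1}]\le\ell/c+\eta$.

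If $\ell\ge1$, this bound is $1-\ell/2\le1/2$. If $\ell<1$, it is $1-\ell^2/(1+\ell)$. Both are at most $1-\lambda^2/(1+\lambda)$. ∎

**Proof of Theorem 2.**

**Step 1: The closed-form bound.** Lemma 3 with $j=1$ and $g(t)=t$ gives
$$\mathbb E[Q]=\frac{\lambda}{N(1-\lambda)}+\mathbb E\Big[\frac{1-S_1}{1-\lambda}\,T_1\Big].\tag{15}$$
The weight $(1-S_1)/(1-\lambda)$ has mean one. By Jensen's inequality and Lemma 6, the last term is at most
$$L:=\log_2\frac{1+\lambda(1-\lambda)}{1-\lambda^2}=\log_2\Big(1+\frac\lambda{1-\lambda^2}\Big).$$
This proves (3).

**Step 2: Comparing $L$ with $m$.** Let $\beta=1/\log2-1<0.45$. The function $(x-\log(1+x))/x^2$ is decreasing, which gives
$$\log_2(1+x)\le x+\beta(x-x^2)\qquad\text{on }[0,1].$$
Apply this at $x=\lambda(1-\lambda)$ and at $x=\lambda^{2^k}$ for $k\ge1$. Since $\prod_{k\ge1}(1+\lambda^{2^k})=1/(1-\lambda^2)$ and $\sum_{k\ge1}\lambda^{2^k}=\lambda m(\lambda)$, we get
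$$L\le(1+\beta)\lambda(1-\lambda)+\lambda m(\lambda)+\beta\lambda^2\le m(\lambda)+\beta\lambda .$$
The last step uses $\lambda\le m(\lambda)$.

**Step 3: The mean.** Let $\xi=1/(N(1-\lambda))$. If $\xi\ge0.45$, then Steps 1 and 2 give
$$\mathbb E[Q]-m(\lambda)\le\lambda(\beta+\xi)\le2\lambda\xi .$$
If $\xi<0.45$, then Theorem 1(a) and Lemma 5, both with $\theta=1$, give
$$\mathbb E[Q]-m(\lambda)\le\tfrac32\lambda\log\frac1{1-\xi}\le2\lambda\xi .$$
The last inequality follows from convexity and $\frac32\log(1/0.55)<0.9$.

**Step 4: The mean-square error.** By (7) and $\mathbb E[S_j]\ge s_j^*$,
$$\mathbb E[S_{j+1}]-s_{j+1}^*=\lambda\big(\mathbb E[S_j^2]-(s_j^*)^2\big)\ge\lambda\,\mathbb E[(S_j-s_j^*)^2].$$
Summing over $j$ gives $\lambda\,\mathbb E\|S-s^*\|^2\le\mathbb E[Q]-m(\lambda)$. This completes the proof of (4).

**Step 5: The constant.** For $N=1$ we have $\mathbb E[Q]=\lambda/(1-\lambda)$ and $\|S-s^*\|^2\ge Q-2m(\lambda)$. As $\lambda\to1$, $m(\lambda)=O(\log\frac1{1-\lambda})$. So neither bound in (4) holds with a constant below $1$. ∎

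### 6.5 Proof of Theorem 3

**Properties of $\phi_\theta$.** As a function of $v=e^{\theta s}\in[1,e^\theta]$, $\phi$ is Lipschitz with some constant $C$. Its least concave majorant lies below $\min\{1,C(v-1)\}$. The majorant therefore equals $0$ and $1$ at the two endpoints and has slopes in $[0,C]$. Hence $\phi_\theta$ is nondecreasing and Lipschitz.

Let $d/\theta\le r\le1$ and $n\le d$. For every real $u$, the ratio $(e^{Au}-1)/A$ is nondecreasing in $A>0$. Since $\theta r\ge n$,
$$(s/r)^n\le e^{n(s/r-1)}\le1+\frac n{\theta r}\big(e^{\theta(s-r)}-1\big).$$
Multiply by $\pi_nr^n$ and sum over $n$. This bounds $\phi$ by an affine function of $e^{\theta s}$ that touches it at $s=r$. Thus $\phi_\theta(r)=\phi(r)$.

If $\theta\pi_1\ge\phi''(1)$, then $\phi''\le\theta\phi'$ on $[0,1]$. In that case $\phi$ is already concave in $e^{\theta s}$, so $\phi_\theta=\phi$.

**Differential inequalities.** Define $\mathbb E_j$ and $U_j$ as in Section 6.3, using the law at time $t$. They are finite because the number of arrivals is Poisson. By (2), for almost every $t$,
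$$\dot U_j=a_\theta\lambda(t)\,\mathbb E_j[\phi(S_{j-1})]-\mu_\theta\,\mathbb E_j[S_j].$$
From the definitions,
$$\mathbb E_j[e^{\theta S_{j-1}}]=e^{\theta(U_{j-1}-U_j)}\quad(j\ge2),\qquad \mathbb E_j[e^{-\theta S_j}]=e^{-\theta(U_j-U_{j+1})}\quad(j\ge1).$$
Jensen's inequality therefore gives
$$\mathbb E_j[\phi(S_{j-1})]\le\phi_\theta(U_{j-1}-U_j)\quad(j\ge 2),\qquad \mathbb E_j[S_j]\ge U_j-U_{j+1}.$$
So $U$ satisfies (5) for $(a_\theta,\mu_\theta,\phi_\theta)$ with "$\le$" in place of "$=$". Similarly, by convexity of $\phi$, the sequence $\mathbb E[T_j(t)]$ satisfies (5) for $(1,1,\phi)$ with "$\ge$".

**Comparison.** Let $w$ be either $U-\tau^{a_\theta,\mu_\theta,\phi_\theta}$ or $\tau^{1,1,\phi}-\mathbb E[T]$, and let $\mu$ be the corresponding service rate. Then $w(0)=0$. On a bounded time interval, $w$ is bounded uniformly in $j$, and
$$\dot w_j\le c_j(t)(w_{j-1}-w_j)+\mu(w_{j+1}-w_j),$$
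where $c_1=0$ and $0\le c_j(t)\le\bar c$ for some constant $\bar c$. With $A=\bar c+\mu$, it follows that
$$\frac d{dt}\big(e^{At}w_j\big)\le A\sup_i\big(e^{At}w_i^+\big).$$
Integrating, taking the supremum over $j$ and applying Grönwall's inequality gives $w\le0$. This proves the two outer inequalities of the theorem. The middle one is Jensen's inequality. ∎

## 7. Conclusion

For Po2 with total arrival rate below $N-1$, the effect of finite size on the stationary mean queue length is no larger than the effect of removing one server from the mean-field model. Together with a second Lyapunov argument, this gives a mean-square error of at most $2/(N(1-\lambda))$ for every size and every load below one.

Three questions remain open here. The best constants in (4) lie between $1$ and $2$, and we have not determined them. Our two-sided bounds require unlimited buffers. For time-varying Po2, we do not know whether the perturbation $N^{-2/3}$ can be reduced.

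## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Mark the system under $\phi$ with a tilde. Give both systems the same arrival times and the same potential departure times, the latter at rate $N$. Attach an independent uniform variable $\omega\in[0,1]$ to each event.

At a potential departure, decrease $T_j$ for exactly those $j$ with $\omega\le S_j$. At an arrival, increase $T_j$ for exactly those $j$ with $\omega\le p_{j-1}$, where $p_i$ is the conditional probability of joining a queue of length at least $i$. Use the same rules in the second system, with $\tilde p_i=\phi(\tilde S_i)$. Extra randomness selects among queues of equal length. Each system then has the correct law.

Suppose that $T\le\tilde T$ before an event. The order can fail only at an index $j$ with $T_j=\tilde T_j$. At such an index, $S_j\ge\tilde S_j$ and $S_{j-1}\le\tilde S_{j-1}$, and hence $p_{j-1}\le\tilde p_{j-1}$. So the order is preserved.

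Since $\phi(s)\le s$, the policy $\phi$ is in turn dominated by uniform random routing, which consists of $N$ independent M/M/1 queues at load $\lambda$. Their stationary lengths are geometric with ratio $\lambda$, and the remaining assertions follow. ∎

**Proof of Lemma 2.** We use the following theorem of Harris (1977). Suppose that a continuous-time Markov chain on a finite partially ordered set is stochastically monotone, and that each of its jumps is between comparable states. If increasing functions are nonnegatively correlated under the initial law, then they are so at every later time.

Consider the chain $(S_1,\dots,S_b)$ with buffer size $b$, started empty. Each jump changes one coordinate. If $s\le s'$ and $s_k=s_k'$, then the upward rate $\lambda N(\phi(s_{k-1})-\phi(s_k))$ is no larger at $s$ than at $s'$, and the downward rate $N(s_k-s_{k+1})$ is no smaller. So the chain is monotone, and Harris's theorem applies.

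This chain agrees with the unlimited one up to time $t$ if at most $b$ jobs arrive. Letting $b\to\infty$ and then $t\to\infty$ proves the lemma for bounded $f$ and $g$. Monotone convergence gives the general case. ∎

## Appendix B. Proof of Proposition 1

Fix $d$ and $\lambda$, and let $N\to\infty$. Put
$$R(s)=s^d-\lambda^d-d\lambda^{d-1}(s-\lambda).$$
The ratio $R(s)/(s-\lambda)^2$ is continuous and positive on $[0,1]$, with value $\binom d2\lambda^{d-2}$ at $s=\lambda$. By (7),
$$\mathbb E[Q]-m(\lambda)\ge\mathbb E[S_2]-s_2^*=\lambda\,\mathbb E[R(S_1)].\tag{16}$$
By Corollary 1, $S_1\to\lambda$ in probability.

The count $NS_1$ rises at rate $\lambda N(1-S_1^d)$ and falls at rate $N(S_1-S_2)$. Let $\chi(s)=s+\lambda s^d$. Level crossing, as in Lemma 3, gives for bounded $g$
$$\lambda\,\mathbb E\big[(1-S_1^d)\big(g(S_1+\tfrac1N)-g(S_1)\big)\big]=\mathbb E\big[(\chi(S_1)-\lambda-S_2)\,g(S_1)\big].\tag{17}$$
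Take $g(s)$ to be $s-\lambda$ clipped to $[-\delta,\delta]$. By bounded convergence, $N$ times the left side tends to $\lambda(1-\lambda^d)$.

The factor $\chi(S_1)-\lambda-S_2$ has mean zero, and $\operatorname{Cov}(S_2,g(S_1))\ge0$ by Lemma 2. Also $\mathbb E[\chi(S_1)]-\chi(\lambda)=\lambda\mathbb E[R(S_1)]$. The right side of (17) is therefore at most
$$\operatorname{Cov}(\chi(S_1),g(S_1))\le(C_\delta+\delta)\,\mathbb E[R(S_1)],$$
where
$$C_\delta=\sup_{s\in[0,1],\,s\ne\lambda}\frac{(\chi(s)-\chi(\lambda))(s-\lambda)}{R(s)}\,\min\Big\{1,\frac\delta{|s-\lambda|}\Big\}.$$
The first factor extends continuously to $s=\lambda$. Hence $C_\delta\to(1+d\lambda^d)/\big(\binom d2\lambda^{d-2}\big)$ as $\delta\to0$. Combining this with (16) and $\lambda^d=1/d$,
$$\liminf_{N\to\infty}N\big(\mathbb E[Q]-m(\lambda)\big)\ge\binom d2\frac{\lambda^d(1-\lambda^d)}{1+d\lambda^d}=\frac{(d-1)^2}{4d}\ge\frac{d-1}8 .$$

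On the other hand, $N(m(\lambda e^{c/N})-m(\lambda))\to c\lambda m'(\lambda)$. With $n_k$ as in Lemma 5, we have $n_{k+1}=1+dn_k$, so
$$m'(\lambda)=1+\sum_{k\ge1}(1+dn_k)d^{-n_k}\le1+\frac32+\frac78+\frac{15}{128}+\cdots<4 .$$
Here we used $n_k\ge2^k-1$ and the fact that $(1+dn)d^{-n}$ decreases in both $d\ge2$ and $n\ge1$. Hence $4c\ge(d-1)/8$. ∎
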